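# Balanced Abduction Deciphers Raw Data: Global Convergence of Neuro-Symbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuro-symbolic systems learn perception without labels by alternately abducing labels from a knowledge base and retraining on them. Learnability criteria for these systems describe the minimisers of an objective, and leave open whether this non-convex loop reaches the true labels. We show that it need not. The standard abduction strategies all fail on a knowledge base that satisfies the rank criterion and has no reasoning shortcut. We then prove that one change gives a complete theory: abduce each fact as often as it occurs. For every knowledge base, every round of this balanced loop lowers the true supervised risk by at least the excess risk of predicting targets and locations. Started from a constant classifier, the population loop converges to an explicit limit, with a polynomial bound on the number of rounds. The limit is the true labelling if and only if a refinement test on the knowledge base succeeds. This test is strictly weaker than the rank criterion. The guarantees extend to learning with only a verifier and to inexact training.

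## 1 Introduction

A hybrid system can learn to read handwritten symbols without seeing a labelled symbol. A classifier proposes labels, a knowledge base revises them, and the classifier is retrained on the result. This loop defines abductive learning (Zhou 2019; Dai et al. 2019). Its soft form is the EM algorithm for the losses of Xu et al. (2018) and Manhaeve et al. (2018); see Seibt, De Raedt, and Marra (2026).

Tao et al. (2024) asked why the loop works, and whether the knowledge base predicts its success before training. They proved that the inconsistency under random abduction bounds a target-location risk (TL-Risk), up to a constant. They also proved that the minimiser of the TL-Risk is correct when a certain probability matrix has full row rank. Related studies give conditions under which consistent classifiers are correct (Wang, Tsamoura, and Roth 2023; Marconato et al. 2023; He and Li 2025).

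These results concern minimisers. The loop itself starts with no information and trains on its own guesses, so it may reinforce its mistakes. Tao et al. left the mutual promotion of learning and reasoning as an open direction. We resolve it for a balanced form of the loop, and show that the guarantees fail without balancing.

**Contributions.** Our main result is a global convergence theorem that holds for every finite knowledge base.

- Full rank does not make the usual loop succeed, even when the true labelling is the only consistent one (Theorem 1).
- With balancing, the unobserved supervised risk falls in every round by at least the excess TL-Risk (Theorem 2).
- From a constant classifier, the balanced loop converges to a limit computable from the knowledge base. This gives a necessary and sufficient criterion for success. The number of rounds depends on the sequence length only through a logarithm and a separation margin (Theorem 3).
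- Similar guarantees hold with only a verifier, with an arbitrarily weak seed when the criterion fails, and with inexact training (Theorems 4–6).

We know of no earlier theorem that determines the outcome of a neuro-symbolic training loop from scratch for all knowledge bases. Balancing is itself a known device (Mena et al. 2020; Tsamoura, Wang, and Roth 2025). Our new observation is that it keeps the hidden confusion matrix positive semidefinite, and that such a matrix can only improve.

## 2 Preliminaries

**Neuro-Symbolic Data.** The label space is $[c]=\{0,\dots,c-1\}$ with $c\ge2$, and $\mathcal T$ is a finite set of target concepts. A concept $t$ has a length $m_t\le m$. The knowledge base $B$ gives it the candidate set
$$\mathcal S(t)=\{Y\in[c]^{m_t}: B\cup Y\models t\}.$$
A pair $(Y,\tau)$ is drawn from a law $p(Y,t)$ that is positive exactly when $Y\in\mathcal S(t)$. The raw inputs $x_k$ are then drawn independently from $p(x\mid y_k)$. The learner sees only $X=[x_0,x_1,\dots]$ and $\tau$.

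**Assumption 1.** *The label is a function $y(x)$ of the raw input, and $p(Y\mid\tau)$ is known.*

We assume this throughout. Both data models of Tao et al. supply $p(Y\mid\tau)$: uniform candidates, and independent labels with a known prior. Nothing else is assumed about the inputs.

Probabilities about a single instance pool all positions. That is, we sum over the positions of a sequence, take the expectation, and divide by $\bar m=\mathbb E\,m_\tau$. Let $\pi_i=p(y=i)$ and $\pi_*=\min_i\pi_i>0$.

**Risks.** A classifier $g$ maps inputs to probability vectors on $[c]$. Let $o=(t,k)$ be the target and location of an instance, and let $\widetilde Q_{io}=p(o\mid y=i)$. The supervised risk and the TL-Risk are
$$\mathcal R(g)=-\mathbb E\log g_{y(x)}(x),\qquad \mathcal R_{\rm TL}(g)=-\mathbb E\log\sum_j g_j(x)\widetilde Q_{jo}.$$
The true labelling minimises both. The *rank criterion* asks that $\widetilde Q$ have full row rank.

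**The Learning Loop.** Given the current classifier $g$, a round abduces $Z\in\mathcal S(\tau)$ with probability
$$q(Z\mid X,\tau)\ \propto\ \omega_\tau(Z)\prod_k g_{z_k}(x_k)^{\beta}.\tag{1}$$
It then minimises the cross-entropy on the abduced labels, which gives
$$g'_j(x)=\Pr(z=j\mid x).\tag{2}$$
The iterates are $g^{(0)},g^{(1)},\dots$, and a prime always denotes the next round. We study this exact population loop until Theorem 6.

The usual strategies take $\omega\equiv1$. Then $\beta=0$ is Rand or Avg, $\beta=1$ is EM for the semantic loss, and $\beta=\infty$ is MaxP. The MinD strategy picks a candidate nearest in Hamming distance to the predicted labels.

## 3 Theoretical Analysis

We start from a small task on which the usual loop collapses. Its failure suggests the correction, whose effect we then determine for all knowledge bases.

### 3.1 Balanced Abduction

**Example 1.** Let $c=2$. With probability $32/33$ the concept is `conj`, whose candidates $000,010,100,111$ are equally likely. Otherwise the concept is `hint`, whose only candidate is $011$.

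The `hint` sequences are in effect fully labelled. Hence $\widetilde Q$ has full row rank, and the true labelling is the only one that is almost surely consistent with the knowledge base.

**Theorem 1.** *In Example 1, start from $g^{(0)}\equiv\pi$. Use MinD, or use (1) with $\omega\equiv1$ and any $\beta\in[0,\infty]$. Then every iterate predicts label $0$ on every input.*

Appendix B.1 contains the proof. Tao et al. report high accuracy for networks trained on `conj`. Theorem 1 shows that such success does not follow from the objective and the rank alone.

The trouble is that the loop is free to over-explain the data by $000$, although this fact accounts for only a quarter of the `conj` sequences. We remove that freedom.

**Definition 1.** *Balanced abduction* is the loop (1)–(2) with an integer $\beta\ge1$ and positive weights chosen in each round so that
$$\mathbb E[\,q(Z\mid X,t)\mid\tau=t\,]=p(Z\mid t)\qquad\text{for all }t\text{ and }Z\in\mathcal S(t).\tag{3}$$

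Finding the weights is a matrix scaling problem on unlabelled data (Appendix A). From $g^{(0)}\equiv\pi$, the first round is random abduction according to $p(Z\mid t)$.

### 3.2 Descent Bound

Call $g$ a *Gram classifier* if
$$g_j(x)=\pi_jK_{y(x)j}$$
for a symmetric positive semidefinite (PSD) matrix $K$. The constant classifier $\pi$ is one, with $K=J$, the all-ones matrix. So is the true labelling, with $K=\mathrm{diag}(1/\pi_i)$. Define
$$\Gamma_{ij}=\pi_i\pi_jK_{ij},\qquad \rho_{ij}=\frac{\Gamma_{ij}}{\sqrt{\Gamma_{ii}\Gamma_{jj}}}\in[0,1].$$
Thus $\Gamma$ is the confusion matrix, and $\rho_{ij}$ measures how strongly labels $i$ and $j$ are confused.

**Theorem 2.** *For any knowledge base, run balanced abduction from a Gram classifier. Weights satisfying (3) exist in every round, and the iterates do not depend on their choice. Every iterate is a Gram classifier, no $\rho_{ij}$ ever increases, and*
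$$\mathcal R(g^{(n+1)})\ \le\ \mathcal R(g^{(n)})-\Big(\mathcal R_{\rm TL}(g^{(n)})-\min_g\mathcal R_{\rm TL}(g)\Big).$$

Appendix B.3 contains the proof. Balancing gives the true and abduced sequences the same marginal law, which forces their joint law to be symmetric and PSD. A round then multiplies $\rho_{ij}^\beta$ by the cosine between two vectors that describe the contexts of $i$ and $j$ in the knowledge base. A cosine is at most one, so the loop cannot reinforce a confusion.

Theorem 2 also gives the TL-Risk a direct meaning: its excess is a guaranteed gain in true risk in the next round.

**Corollary 1.** *Suppose that any two rows of $\widetilde Q$ are at total variation distance at least $\gamma>0$. Let $L=1+\log(1/\pi_*)$. Then, in the setting of Theorem 2,*
$$\mathcal R(g^{(n)})\le\Big(1-\frac{\gamma^2}{2L}\Big)^n\log c.$$

So distinct rows suffice, and linear independence is not needed.

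### 3.3 Refinement Criterion

Learning can continue after location signals are exhausted. Once some symbols are recognised, they become signals for their neighbours.

Let $\mathcal C$ be a partition of $[c]$ into cells. The *pattern* of a label sequence replaces each label by its cell. The *$\mathcal C$-signal* of an instance is $o=(t,k,u)$, where $u$ is the pattern of the other positions. Put
$$Q^{\mathcal C}_{io}=p(o\mid y=i).$$
Let $\mathcal C_0=\{[c]\}$, so that $Q^{\mathcal C_0}=\widetilde Q$. Let $\mathcal C_{s+1}$ group together the labels whose rows in $Q^{\mathcal C_s}$ are equal.

The signal of a finer partition determines that of a coarser one. By induction, $\mathcal C_{s+1}$ refines $\mathcal C_s$. We use three quantities.

- The *depth* $D\le c-1$ is the first index with $\mathcal C_{D+1}=\mathcal C_D$.
- The *margin* $\gamma$ is the least total variation distance between two unequal rows of any $Q^{\mathcal C_s}$ with $s<D$. Set $\gamma=1$ if $D=0$.
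- The classifier $g^*$ outputs the prior $\pi$ conditioned on the cell of $\mathcal C_D$ that contains $y(x)$.

**Definition 2.** The *refinement criterion* holds if every cell of $\mathcal C_D$ is a single label.

This is a weighted form of colour refinement. It can be checked in time polynomial in the size of the table $p(Y,t)$.

**Theorem 3.** *There is a universal constant $C$ with the following property. For any knowledge base and any $\varepsilon\in(0,1)$, balanced abduction from $g^{(0)}\equiv\pi$ satisfies $\mathbb E\|g^{(n)}(x)-g^*(x)\|_1\le\varepsilon$ whenever*
$$n\ \ge\ \frac{C}{\gamma^2}\Big(\frac{\log c}{\pi_*}+D\log\frac{m}{\pi_*\gamma}+\log\frac1\varepsilon\Big).$$
*In particular, it converges to the true labelling if and only if the refinement criterion holds.*

Appendix B.4 contains the proof. The algorithm never computes the partitions. They arise because better perception sharpens abduction, which in turn improves perception. Each further stage of this mutual promotion costs only an additive number of rounds.

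### 3.4 Verifiers, Seeds and Inexact Training

Balanced abduction keeps one weight per candidate. When labels are independent, $c$ weights and a consistency check are enough. A round of *balanced verification* has three steps:

1. Draw $z_k\sim g(x_k)$ independently, and keep the sequence if $Z\in\mathcal S(\tau)$.
2. Fit the classifier to the kept pairs $(x_k,z_k)$.
3. Add an offset to each logit so that $\mathbb E\,g'(x)=\pi$ over all inputs.

**Theorem 4.** *Suppose that the $m$ labels are independent with law $\pi$, and that $\tau=\sigma(Y)$ for a function $\sigma$. Run balanced verification from $g^{(0)}\equiv\pi$. Then $\mathcal R$ never increases, and each round keeps a sequence with probability at least $1/|\mathcal T|$. For a universal constant $C$, we have $\mathbb E\|g^{(n)}-g^*\|_1\le\varepsilon$ whenever*
$$n\ge \frac{C|\mathcal T|}{\gamma^{2}}\Big(D\log\frac{cm}{\gamma}+\log\frac1\varepsilon\Big).$$

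If the criterion fails, a weak seed can start the process instead. Call two labels *twins* if their rows in $Q^{\mathcal C}$ agree even when $\mathcal C$ is the partition into single labels.

**Theorem 5.** *Suppose that there are no twins. From any Gram classifier with positive definite $K$, balanced abduction converges to the true labelling.*

This covers the start $g^{(0)}(x)=(1-\alpha)\pi+\alpha e_{y(x)}$ for every $\alpha\in(0,1]$, where $e_i$ is the $i$-th unit vector. Such a classifier results from pretraining on labels that are genuine with probability $\alpha$ and drawn from $\pi$ otherwise.

Finally, consider a run $\hat g^{(0)}\equiv\pi,\hat g^{(1)},\dots$ of (1) with positive weights and strictly positive classifiers. Call it *$\eta$-accurate* if, in each round,

- the law of $(Z,\tau)$ is within $\ell_1$ distance $\eta$ of the law of $(Y,\tau)$, and
- the retrained classifier is within $\eta$ of (2) in expected $\ell_1$ distance.

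**Theorem 6.** *There is $C_1$ such that every $\eta$-accurate run satisfies $\mathbb E\|\hat g^{(n)}-g^{(n)}\|_1\le C_1^{\,n}\eta$. If the refinement criterion holds, there are $n_0$ and $C_0$ such that the labels predicted by $\hat g^{(n_0)}$ have error at most $C_0\eta$. These constants depend only on $p(Y,\tau)$ and $\beta$.*

Appendices B.5–B.7 contain the three proofs.

**Remark.** The first accuracy condition allows weights fitted on a sample or to a slightly wrong prior. By Pinsker's inequality, the second holds for any learner whose excess cross-entropy on the abduced labels is at most $\eta^2/2$. The constants do not depend on the input dimension, but we do not claim that they are polynomial in the size of the knowledge base.

## 4 Benchmark Tasks

We apply the criterion by calculation. No experiments are reported.

**Binary Labels.** For $c=2$, the rows of $\widetilde Q$ are either linearly independent or equal, and in the second case $D=0$. The rank criterion is therefore necessary and sufficient for the balanced loop. This agrees with the split that Tao et al. observed on random Boolean knowledge bases. It also shows that balancing repairs Example 1.

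**Handwritten Equations.** Tao et al. found rank 7 for the 12 symbols of decimal equations, and TL-Risk minimisation failed there. Consider any base $b\ge2$, with the length-five equations $u+v=w$ equally likely. Digit $i$ comes first in $b-i$ of them and last in $i+1$ of them. The corresponding entries of row $i$ have ratio $(b-i)/(i+1)$, which determines $i$. The symbols $+$ and $=$ are the only occupants of their positions. All rows are thus distinct, and Corollary 1 gives convergence in every base.

**Successor.** Let the only concept have the equally likely candidates $[i,i+1]$ for $0\le i<c-1$. The rank is two, and all interior labels have the same location signal. Refinement isolates $0$ and $c-1$, then $1$ and $c-2$, and so on. Here $\gamma\ge1/2$ and $\pi_*=1/(2c-2)$. The loop learns all $c$ symbols in $O(c\log c+\log(1/\varepsilon))$ rounds.

**Parity and Modular Addition.** Take $m\ge2$ independent uniform labels, with their sum modulo $c$ as target. All rows of $\widetilde Q$ agree, so the constant classifier never moves. There are no twins, so any seed in Theorem 5 leads to the true labels.

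## 5 Related Work

**Neuro-Symbolic Learning.** Wang, Tsamoura, and Roth (2023) and He and Li (2025) give learnability conditions for empirical risk minimisation. Marconato et al. (2023) and Takemura, Inoue, and Nishino (2026) analyse unintended consistent solutions. Gao and Jiang (2026) and Xu (2026) study which consistent explanations optimisation selects. Our results describe the whole trajectory of a loop, for every knowledge base. Closest algorithmically, Tsamoura, Wang, and Roth (2025) constrain pseudo-labels and scores by class frequencies and report empirical gains. Training on verified guesses is familiar from Zelikman et al. (2022).

**EM and Matrix Scaling.** For $\beta=1$, step (3) is the E-step of Sinkhorn EM (Mena et al. 2020), with candidates as mixture components. That paper proves convergence for a mixture of two Gaussians. Asano, Rupprecht, and Vedaldi (2020) use similar balancing for self-labelling. Ordinary EM has bad local optima in mixtures (Jin et al. 2016) and in decipherment (Berg-Kirkpatrick and Klein 2013). Theorem 2 resembles the descent inequality of Csiszár and Tusnády (1984), which concerns a convex problem. Lemma 1 below is classical (see Sinkhorn 1967). Lemma 3 adapts the variational treatment of symmetric scaling with positive kernels in Feydy et al. (2019).

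**Colour Refinement.** Colour refinement characterises fractional isomorphism of graphs (Ramana, Scheinerman, and Ullman 1994). Kersting et al. (2014) compute it by conditional gradient steps, and Araya and Tyagi (2023) analyse mirror descent for a convex relaxation of graph matching. Here it appears as the limit of a learner that sees only raw data.

## 6 Conclusion

Abductive learning becomes predictable once abduced facts are kept at their known frequencies. The true risk never rises, the loop converges at an explicit rate, and the knowledge base determines which symbols it learns. Without balancing, even full rank and the absence of shortcuts do not ensure success.

The analysis assumes deterministic labels, a known label distribution and accurate retraining. The necessity in Theorem 3 concerns this loop from a constant start, and is not a lower bound for all algorithms. Overlapping classes and updates by single gradient steps remain open.

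---

# Supplementary Material

## A Pseudocode for Balanced Abduction

**Input:** sequences with targets $(X,\tau)$, the probabilities $p(Z\mid t)$, and an integer $\beta\ge1$. Set $g\equiv\pi$ and repeat the following.

1. Set $\omega_t(Z)=1$ for all candidates.
2. Compute (1), and let $\bar q_t(Z)$ be its average over the sequences with target $t$.
3. Unless $\bar q_t$ is close enough to $p(\cdot\mid t)$ for every $t$, multiply each $\omega_t(Z)$ by $p(Z\mid t)/\bar q_t(Z)$ and return to step 2.
4. Retrain $g$ by cross-entropy, using the position-wise marginals of $q$ as soft labels.

## B Proofs

We write $\circ$ for the entrywise product, $\preceq$ for the PSD order, and $\le$ for entrywise comparison. Also $\langle F,F'\rangle=\sum_{ij}F_{ij}F'_{ij}$. We use the following standard facts.

- Entrywise and Kronecker products of PSD matrices are PSD.
- If $0\preceq F\preceq F'$, then $F^{\otimes l}\preceq F'^{\otimes l}$.
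- If $F$ and $F'$ are PSD, then $\langle F,F'\rangle\ge0$.
- Probability vectors satisfy $\mathrm{TV}(u,v)\le\|\sqrt u-\sqrt v\|_2$.

Terms of zero weight are omitted from sums.

### B.1 Proof of Theorem 1

We show by induction that $g_1(x)\le10/21$ for all $x$. At the start, $\pi_1=42/99<10/21$.

Consider a `conj` sequence. MaxP and MinD abduce $000$. For finite $\beta$, put $u_k=(g_1(x_k)/g_0(x_k))^\beta\le1$. The candidates $000,010,100,111$ have relative weights
$$1,\quad u_1,\quad u_0,\quad u_0u_1u_2.$$
So in every case the three positions receive label $1$ with probability at most $1/2$, $1/2$ and $1/4$.

Among 33 sequences, the expected numbers of true ones are $16,16,8$ at the `conj` positions and $2$ in `hint`. On class one, therefore,
$$g'_1\le\frac{8+8+2+2}{42}=\frac{10}{21}.$$
The expected numbers of true zeros are $16,16,24$ and $1$. On class zero, $g'_1\le(8+8+6)/57<10/21$. ∎

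### B.2 Three Lemmas

**Lemma 1.** *Let $F$ be a symmetric non-negative matrix with positive diagonal, and let $\mu$ be a positive vector.*

*(a) There is a positive vector $a$ such that the matrix $(a_uF_{uv}a_v)$ has row sums $\mu$.*

*(b) This is the only matrix $(b_uF_{uv}b'_v)$ with $b,b'>0$ whose row and column sums both equal $\mu$.*

*(c) If rows $u$ and $v$ of $F$ agree, then $a_u/\mu_u=a_v/\mu_v$.*

*Proof.* On the positive orthant, the function $\frac12a^\top Fa-\sum_u\mu_u\log a_u$ is at least $\sum_u(\frac12F_{uu}a_u^2-\mu_u\log a_u)$. It therefore attains its minimum, and there $a_u(Fa)_u=\mu_u$. This gives (a) and (c).

Let $\Pi,\Pi'$ be two matrices as in (b). On their common support, $\log(\Pi_{uv}/\Pi'_{uv})$ is a function of $u$ plus a function of $v$. Their marginals agree, so $\sum(\Pi-\Pi')\log(\Pi/\Pi')=0$. Each term is non-negative, and hence $\Pi=\Pi'$. ∎

Now let $g$ be a Gram classifier. Since $K\pi=\mathbf 1$, the Cauchy–Schwarz inequality gives
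$$(v^\top\mathbf 1)^2=(v^\top K\pi)^2\le v^\top Kv.$$
Thus $K\succeq J$. Together with $\pi_iK_{ii}\le1$, this yields
$$1\le K_{ii}\le\frac1{\pi_i},\qquad K_{ij}\le\frac{\rho_{ij}}{\pi_*},\qquad \Gamma_{ij}\le\rho_{ij}\sqrt{\pi_i\pi_j}.\tag{4}$$
In particular,
$$\mathcal R(g)=-\sum_i\pi_i\log(\Gamma_{ii}/\pi_i)\in[0,\log c].$$

Let $N$ be the entrywise power $K^{\circ\beta}$. Each difference $K^{\circ(l+1)}-K^{\circ l}=K^{\circ l}\circ(K-J)$ is PSD, so $N\succeq J$.

Apply Lemma 1 to $N^{\otimes m_t}$ restricted to $\mathcal S(t)$, with $\mu=p(\cdot,t)$. Call the resulting vector $a_t$, and extend it by zero outside $\mathcal S(t)$. For a context $U\in[c]^{m_t-1}$, let $U\oplus_k i$ be the sequence with $i$ inserted at position $k$, and put $a_{tki}(U)=a_t(U\oplus_k i)$. For a $c\times c$ matrix $F$, define
$$M[F]_{ij}=\frac1{\bar m}\sum_{t,k}a_{tki}^\top F^{\otimes(m_t-1)}a_{tkj},\qquad M=M[N].\tag{5}$$
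The matrix $M$ is PSD and non-negative, with positive diagonal.

**Lemma 2.** *Balancing weights exist. For every choice of them, $g'$ is a Gram classifier with*
$$\Gamma'=N\circ M,\qquad \rho'_{ij}=\rho_{ij}^{\beta}\,\frac{M_{ij}}{\sqrt{M_{ii}M_{jj}}}\le\rho_{ij}.\tag{6}$$

*Proof.* The distribution (1) depends on $X$ only through $Y$. For any positive weights, $\Pr(Y,Z,\tau=t)$ is a positive row and column scaling of $N^{\otimes m_t}$ on $\mathcal S(t)$, with row sums $p(\cdot,t)$. Condition (3) says that the column sums are also $p(\cdot,t)$.

The weights $\omega_t(Z)=a_t(Z)/\prod_k\pi_{z_k}^\beta$ achieve this. By Lemma 1(b), every balanced choice gives
$$\Pr(Y,Z,\tau=t)=a_t(Y)\,a_t(Z)\prod_kN_{y_kz_k}.$$
Pooling the positions gives $\Pr(y=i,z=j)=N_{ij}M_{ij}$, a PSD matrix. An input is independent of its abduced label given its true label. So (2) is the Gram classifier with this confusion matrix, and (6) follows. ∎

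For a partition $\mathcal C$ and a signal $o=(t,k,u)$, let $M^o$ be the $(t,k)$ term of $M$, with both contexts restricted to pattern $u$. Put $\Gamma^o=N\circ M^o$. Then $\Gamma^o_{ij}$ is the probability that $y=i$, that $z=j$, and that both $Y$ and $Z$ produce the signal $o$. The matrices $M^o$ and $\Gamma^o$ are PSD and non-negative, and
$$\Gamma^o_{ij}\le\rho_{ij}\sqrt{\Gamma^o_{ii}\Gamma^o_{jj}}.$$
The next lemma therefore applies to $\Gamma^o$.

**Lemma 3.** *Let $A$ be PSD and non-negative, with row sums $\mu_i$ and $A_{ij}\le\rho_{ij}\sqrt{A_{ii}A_{jj}}$. Let $f\ge0$ be positive wherever $\mu$ is. Then*
$$\sum_i\mu_i\log\frac{A_{ii}}{\Gamma_{ii}f_i^2}\ \ge\ \sum_i\mu_i-f^\top\Gamma f.$$

*Proof.* Since $A$ is PSD and non-negative, $\mu_i>0$ exactly when $A_{ii}>0$. Put $r_i=f_i\sqrt{\Gamma_{ii}/A_{ii}}$ for these $i$, and $r_i=0$ otherwise. We use $-\log r\ge1-r$ and then $(r-\mathbf 1)^\top A(r-\mathbf 1)\ge0$. The left side is at least
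$$2\sum_i\mu_i-2r^\top A\mathbf 1\ \ge\ \sum_i\mu_i-r^\top Ar.$$
Finally, $r_ir_jA_{ij}\le f_if_j\rho_{ij}\sqrt{\Gamma_{ii}\Gamma_{jj}}=f_if_j\Gamma_{ij}$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

By Lemma 2, only the risk bounds remain. Write $\Delta=\mathcal R(g)-\mathcal R(g')$, and use the partition $\mathcal C_0$. Then $\sum_o\Gamma^o=\Gamma'$, and $\Gamma^o$ has row sums $\pi_i\widetilde Q_{io}$. By Jensen's inequality,
$$\Delta=\sum_i\pi_i\log\frac{\Gamma'_{ii}}{\Gamma_{ii}}\ \ge\ \sum_{o,i}\pi_i\widetilde Q_{io}\log\frac{\Gamma^o_{ii}}{\Gamma_{ii}\widetilde Q_{io}}.\tag{7}$$

Fix $o$, and let $s_{io}=\sum_j\pi_jK_{ij}\widetilde Q_{jo}$. Where $\widetilde Q_{io}>0$ we have $s_{io}>0$, and we set $f_i=\widetilde Q_{io}/\sqrt{s_{io}}$. Elsewhere set $f_i=0$. By the symmetry of $\Gamma$ and the inequality $2/\sqrt{ss'}\le1/s+1/s'$,
$$f^\top\Gamma f\le\sum_{i,j}\frac{\Gamma_{ij}\widetilde Q_{io}\widetilde Q_{jo}}{s_{io}}=\sum_i\pi_i\widetilde Q_{io}.$$
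The right side of Lemma 3, with $A=\Gamma^o$, is thus non-negative. Substituting in (7) gives
$$\Delta\ge\sum_{o,i}\pi_i\widetilde Q_{io}\log\frac{\widetilde Q_{io}}{s_{io}}=\mathcal R_{\rm TL}(g)-\min\mathcal R_{\rm TL}.$$
This proves Theorem 2.

For the corollary, take $f_i=\sqrt{\widetilde Q_{io}}$ instead. Lemma 3 and (7) give
$$\Delta\ge\sum_{i,j}\Gamma_{ij}\Big(1-\sum_o\sqrt{\widetilde Q_{io}\widetilde Q_{jo}}\Big)\ge\frac{\gamma^2}2\sum_{i\ne j}\Gamma_{ij}.$$
For $v\in[\pi_*,1]$ we have $-\log v=-v\log v-(1-v)\log v\le L(1-v)$. Taking $v=\Gamma_{ii}/\pi_i$ shows that $\mathcal R(g)\le L\sum_{i\neq j}\Gamma_{ij}$. Hence $\Delta\ge\gamma^2\mathcal R(g)/(2L)$, and the corollary follows from $\mathcal R(g^{(0)})\le\log c$. ∎

### B.4 Proof of Theorem 3

Set
$$\theta=\frac{\pi_*\gamma^2}{400},\qquad \xi=\frac{\pi_*^3\theta}{2m}.$$
Call a round *quiet* if $\Delta\le\theta$. Once a partition has been learned, every quiet round makes progress on its refinement.

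**Lemma 4.** *Suppose that $\rho_{ij}\le\xi$ whenever $i$ and $j$ lie in different cells of $\mathcal C$. In a quiet round, every pair with $\mathrm{TV}(Q^{\mathcal C}_i,Q^{\mathcal C}_j)\ge\gamma$ satisfies $\rho'_{ij}\le(1-\gamma^2/4)\rho_{ij}$.*

*Proof.* Write $Q=Q^{\mathcal C}$.

*Step 1: contexts with different patterns contribute little.* Let $N^0$ be $N$ with all entries between different cells set to zero. It is PSD. Put $\delta=\xi/\pi_*\le1$. By (4),
$$N^0\le N\le N^0+\delta J.$$
Splitting a vector over the cells and applying Cauchy–Schwarz gives $N\preceq cN^0$. Since $J\preceq N$,
$$N^0\preceq N^0+\delta J\preceq(1+c\delta)N^0.$$
Let $M^0=M[N^0]=\sum_oM^o$ and $E=M[N^0+\delta J]-M^0$. The map (5) preserves both orders on these matrices, so
$$0\le M-M^0\le E,\qquad 0\preceq E\preceq\kappa M^0,\tag{8}$$
where $\kappa=(1+c\delta)^m-1\le2cm\delta\le\pi_*\theta$. As $L\le1/\pi_*$, we also have $L\kappa\le\theta$.

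Put $\Lambda_{io}=M^o_{ii}/M_{ii}$, so that $\sum_o\Lambda_{io}\le1$. Cauchy–Schwarz for $E$ and for each $M^o$ gives
$$\frac{M_{ij}}{\sqrt{M_{ii}M_{jj}}}\le\sum_o\sqrt{\Lambda_{io}\Lambda_{jo}}+\kappa\le1-\frac12\big\|\sqrt{\Lambda_i}-\sqrt{\Lambda_j}\big\|_2^2+\kappa.\tag{9}$$

Let $\pi_iP_{io}$ be the row sums of $\Gamma^o$. Their probabilistic meaning gives $P_{io}\le Q_{io}$. By (8) and $\langle N,M\rangle=1$, the missing mass is
$$\sum_i\pi_i\|Q_i-P_i\|_1=\langle N,M-M^0\rangle\le\langle N,E\rangle\le\kappa\langle N,M^0\rangle\le\kappa.\tag{10}$$

*Step 2: in a quiet round, $\Lambda_i$ is close to $Q_i$.* Let $\lambda_i=\Gamma'_{ii}/\Gamma_{ii}$. Then $\lambda_i\ge\pi_*$ by (4), and $\Gamma^o_{ii}/\Gamma_{ii}=\lambda_i\Lambda_{io}$.

Apply Lemma 3 to $\Gamma^o$ with $f_i=\sqrt{P_{io}}$. Its right side equals $\frac12\sum_{ij}\Gamma_{ij}(f_i-f_j)^2\ge0$. Summing over $o$ and using (10),
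$$\sum_{i,o}\pi_iP_{io}\log\frac{P_{io}}{\Lambda_{io}}\le\sum_{i,o}\pi_iP_{io}\log\lambda_i\le\Delta+\kappa\log\frac1{\pi_*}.$$
Now use $u\log(u/v)\ge(\sqrt u-\sqrt v)^2+u-v$, together with $\sum_{i,o}\pi_i(P_{io}-\Lambda_{io})\ge-\kappa$. We obtain
$$\sum_i\pi_i\big\|\sqrt{P_i}-\sqrt{\Lambda_i}\big\|_2^2\le\Delta+L\kappa\le2\theta.$$
Moreover, $\|\sqrt{Q_i}-\sqrt{P_i}\|_2^2\le\|Q_i-P_i\|_1\le\theta/\pi_*$ by (10). For every $i$, therefore,
$$\big\|\sqrt{Q_i}-\sqrt{\Lambda_i}\big\|_2\le(1+\sqrt2)\sqrt{\theta/\pi_*}\le\gamma/8.$$

*Step 3: contraction.* For a pair as in the lemma, Step 2 gives $\|\sqrt{\Lambda_i}-\sqrt{\Lambda_j}\|_2\ge3\gamma/4$. So (9) is at most $1-9\gamma^2/32+\kappa\le1-\gamma^2/4$. Equation (6) completes the proof. ∎

**Different cells are separated.** By Theorem 2, the risk is non-increasing and stays in $[0,\log c]$. Hence at most $(\log c)/\theta$ rounds are not quiet. Also, no round increases any $\rho_{ij}$.

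Suppose $D\ge1$, and let $\ell=\lceil4\gamma^{-2}\log(1/\xi)\rceil$. The hypothesis of Lemma 4 is vacuous for $\mathcal C_0$. By induction on $s\le D$, after $s\ell$ quiet rounds we have $\rho_{ij}\le\xi$ across the cells of $\mathcal C_s$. Applying the lemma to $\mathcal C_{D-1}$, after
$$(D-1)\ell+\lceil4\gamma^{-2}\log(2c/\varepsilon)\rceil$$
quiet rounds we have $\rho_{ij}\le\varepsilon/(2c)$ across the cells of $\mathcal C_D$. By (4) and $(\sum_i\sqrt{\pi_i})^2\le c$, the mass of $\Gamma$ between different cells is then at most $\varepsilon/2$. If $D=0$, this mass is zero. Adding the rounds that are not quiet gives the stated bound on $n$.

**Labels in one cell are never separated.** Call a matrix *flat* if its $(i,j)$ entry depends only on the $\mathcal C_D$-cells of $i$ and $j$. The initial matrix $J$ is flat. Suppose that $K$ is flat.

By Lemma 1(c), $a_t(Y)$ equals $p(Y,t)$ times a function of $t$ and the pattern of $Y$. The sum of $a_{tki}(U)$ over contexts of pattern $u$ is therefore $\bar m\,\pi_iQ^{\mathcal C_D}_{i,(t,k,u)}$, times a factor that depends on $i$ only through its cell. Since $\mathcal C_{D+1}=\mathcal C_D$, the row $Q^{\mathcal C_D}_i$ also depends only on that cell. The entries of $N^{\otimes(m_t-1)}$ depend only on patterns. So (5) shows that $(M_{ij}/\pi_i\pi_j)$ is flat, and (6) shows that $K'$ is flat.

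It follows that, on the cell of $y(x)$, the vector $g^{(n)}(x)$ is proportional to $\pi$. Thus $\mathbb E\|g^{(n)}-g^*\|_1$ is twice the mass of $\Gamma$ between different cells, and is at most $\varepsilon$. Finally, $g^*$ is the true labelling exactly when all cells are single labels. ∎

### B.5 Proof of Theorem 4

Let $g$ be a Gram classifier. Draw a uniform position $k$ and, independently, contexts $(U,V)\sim\Gamma^{\otimes(m-1)}$. On functions of $(t,k,U)$, define the PSD bilinear form
$$\langle f,f'\rangle=\sum_t\mathbb E\,[f(t,k,U)f'(t,k,V)].$$
Put $w_i(t,k,U)=\mathbb 1[\sigma(U\oplus_ki)=t]$ and $W_{ij}=\langle w_i,w_j\rangle$. Then
$$W_{ij}=\Pr[\sigma(U\oplus_ki)=\sigma(V\oplus_kj)],$$
so $0<\|w_i\|\le1$.

An instance has label $i$, receives guess $j$ and is kept with probability $\Gamma_{ij}W_{ij}$. Fitting rescales the rows of this matrix, and the offsets rescale its columns. By Lemma 1, suitable offsets exist, and they give $\Gamma'_{ij}=a_iK_{ij}W_{ij}a_j$ for some $a>0$. Thus $g'$ is a Gram classifier, with
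$$\rho'_{ij}=\rho_{ij}\,\frac{\langle w_i,w_j\rangle}{\|w_i\|\,\|w_j\|}\le\rho_{ij}.$$
Lemma 3 with $A=\Gamma'$ and $f=\mathbf 1$ gives $\mathcal R(g')\le\mathcal R(g)$. Since $K\succeq J$, the probability of keeping a sequence is
$$\sum_tp(\cdot,t)^\top K^{\otimes m}p(\cdot,t)\ge\sum_tp(t)^2\ge\frac1{|\mathcal T|}.$$

Suppose now that $\rho\le\gamma/(4cm)$ across the cells of $\mathcal C$. By (4), $U$ and $V$ have different patterns with probability at most $\gamma/4$. Let rows $i$ and $j$ of $Q=Q^{\mathcal C}$ be at distance at least $\gamma$. Choose a set $O$ of signals with $Q_i(O)-Q_j(O)\ge\gamma$, and define
$$f(t,k,V)=\mathbb 1[(t,k,\text{pattern of }V)\in O]-\tfrac12\big(Q_i(O)+Q_j(O)\big).$$
Then $\|f\|^2\le|\mathcal T|$. Replacing $V$ by $U$ in $\langle w_i,f\rangle=\mathbb E f(\sigma(U\oplus_ki),k,V)$ changes its value by at most $\gamma/4$. Hence
$$\langle w_i,f\rangle\ge\gamma/4,\qquad\langle w_j,f\rangle\le-\gamma/4.$$
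These inequalities survive normalising $w_i$ and $w_j$. The two unit vectors are therefore at distance at least $\gamma/(2\sqrt{|\mathcal T|})$, and
$$\rho'_{ij}\le\Big(1-\frac{\gamma^2}{8|\mathcal T|}\Big)\rho_{ij}.$$

Flatness is also preserved. The sum of $w_i(t,k,U)\prod_l\pi_{U_l}$ over contexts of pattern $u$ equals $mQ^{\mathcal C_D}_{i,(t,k,u)}$. So $W$ is flat when $K$ is. Lemma 1(c) then makes $a_i/\pi_i$ constant on cells, and $K'$ is flat.

The induction over $\mathcal C_0,\dots,\mathcal C_D$ in B.4 now applies with threshold $\gamma/(4cm)$, and every round contracts. This gives the stated bound. ∎

### B.6 Proof of Theorem 5

Initially $\rho\succeq\alpha I$ for some $\alpha>0$. By (6), $\rho'=\rho\circ H$ for a PSD matrix $H$ with unit diagonal. So $\rho'-\alpha I=(\rho-\alpha I)\circ H\succeq0$, and the bound holds in all rounds.

The entries of $\rho$ are non-increasing, so they converge. By (4), every limit point of $\Gamma$ is a positive scaling of the limiting $\rho$, with marginals $\pi$. Lemma 1(b) shows that $\Gamma$ converges. The limiting $K$ is positive definite.

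Since $N_{ii}\ge1$, we have $a_t(Y)^2\le p(Y,t)\le1$. Pass to a subsequence along which all $a_t$ converge. The limits satisfy
$$\Gamma=N\circ M,\qquad p(Y,t)=a_t(Y)\,(N^{\otimes m_t}a_t)(Y)\quad\text{for all }Y\in[c]^{m_t}.$$

Suppose that $K$ is not diagonal. Then $0<\rho_{ij}<1$ for some $i\ne j$, while (6) gives $\rho_{ij}\le\rho_{ij}^\beta$ in the limit. This forces $\beta=1$. Consequently $M_{ij}=\pi_i\pi_j$ whenever $K_{ij}>0$, including on the diagonal. For every such pair,
$$\frac{M_{ii}}{\pi_i^2}-\frac{2M_{ij}}{\pi_i\pi_j}+\frac{M_{jj}}{\pi_j^2}=0.$$
By (5) and positive definiteness, $a_{tki}/\pi_i=a_{tkj}/\pi_j$ for all $t$ and $k$.

Thus $\phi_t(Y)=a_t(Y)/\prod_k\pi_{y_k}$ is unchanged when a label $i$ is replaced by a label $j$ with $K_{ij}>0$. Since $K\pi=\mathbf 1$, it follows that $K^{\otimes m_t}a_t=\phi_t$. Therefore
$$p(Y,t)=\phi_t(Y)^2\prod_k\pi_{y_k}.$$
This gives $p(U\oplus_ki,t)/\pi_i=p(U\oplus_kj,t)/\pi_j$ for all $t,k,U$. So $i$ and $j$ are twins, a contradiction. Hence $K$ is diagonal, and the limit is the true labelling. ∎

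### B.7 Proof of Theorem 6

Constants in this proof depend only on $p(Y,\tau)$ and $\beta$. Let $r=\max_t|\mathcal S(t)|$ and $e_n=\mathbb E\|\hat g^{(n)}-g^{(n)}\|_1$. In round $n$, we compare three versions of (1):

- $q$ uses $g^{(n)}$ and the exact weights $\omega$ from Lemma 2;
- $q^\circ$ uses $\hat g^{(n)}$ and $\omega$;
- $\hat q$ uses $\hat g^{(n)}$ and the weights $\hat\omega$ of the inexact run.

*Changing the classifier.* We have $a_t\le1$, and the entries of $N^{\otimes m_t}$ are at most $\pi_*^{-\beta m}$. The scaling equation then gives
$$a_t(Y)\ge p(Y,t)\,\pi_*^{\beta m}/r.$$
The normaliser of $q$ is at least its term $Z=Y$, which is at least $a_t(Y)$. The weights satisfy $\omega_t\le\pi_*^{-\beta m}$, so the unnormalised terms in (1) are Lipschitz in the classifier outputs, uniformly in $n$. Non-zero vectors satisfy
$$\Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_1\le\frac{2\|v-v'\|_1}{\|v\|_1}.$$
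Therefore $\mathbb E\|q^\circ-q\|_1\le C_2e_n$ for a constant $C_2$.

*Changing the weights.* The laws of $(Z,\tau)$ under $q^\circ$ and $\hat q$ are now within $\ell_1$ distance $C_2e_n+\eta$. Fix $t$, and sort the candidates by increasing $\hat\omega_t/\omega_t$. This order does not depend on $X$.

For each final segment $F$ of the order, $\hat q(F\mid X,t)\ge q^\circ(F\mid X,t)$ for every $X$. The expected absolute difference on $F$ thus equals the difference of its marginal probabilities. That is at most half the $\ell_1$ distance between the marginals. Each candidate is the difference of two final segments. Summing over candidates and averaging over $t$ gives
$$\mathbb E\|\hat q-q^\circ\|_1\le r(C_2e_n+\eta).$$

*Retraining.* Marginalising and conditioning on $x$ do not increase expected $\ell_1$ distance. Pooling positions costs at most a factor $m$. Hence
$$e_{n+1}\le\eta+m\big[(r+1)C_2e_n+r\eta\big].$$
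Since $e_0=0$, we obtain $e_n\le C_1^{\,n}\eta$ for a constant $C_1$.

If the refinement criterion holds, Theorem 3 with $\varepsilon=\pi_*/2$ gives $n_0$ such that $g^{(n_0)}_{y(x)}(x)\ge3/4$ on every class. Wherever $\hat g^{(n_0)}$ predicts a wrong label, it gives the true label probability at most $1/2$. At such inputs the two classifiers are at $\ell_1$ distance at least $1/2$. By Markov's inequality, the error is at most $2C_1^{\,n_0}\eta$. ∎
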